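# Turning random features into learned features, one layer at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian random feature model is obtained from an untrained network by resampling one layer, the readout, from its posterior. We ask what happens if one continues, resampling every layer in turn. For deep linear networks at zero temperature, we solve this dynamics exactly, for arbitrary data, any depth, and any widths exceeding the sample size. In high dimensions it becomes Sinkhorn's algorithm for scaling a triangular matrix. The known random feature learning curve is the first iterate, and the learning curve of the fully trained network is the fixed point. Each sweep lowers the error and matches two more orders of the large-width expansion, but $t$ sweeps reduce the double-descent peak only by a factor of $t+1$. We prove that the joint law of all weights reaches the posterior with a total variation cutoff, at an explicit time. This time grows quadratically with depth and diverges as the narrowest width approaches the sample size. The singularity that feature learning removes from the learning curve thus reappears in the time needed to learn the features.

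## I. Introduction

Deep linear networks allow an exact comparison between random and learned representations. Zavatone-Veth, Tong, and Pehlevan [1] computed Bayesian learning curves for random feature (RF) models, in which only the readout is trained, and for neural networks (NNs), in which every layer is trained. They found two striking facts. The RF error diverges when a hidden width equals the number of examples, whereas the NN error is regular there. Yet at large width the two errors agree through first order in the inverse width.

Both models have since been studied in greater generality [3–6]. However, these works treat them as separate equilibrium problems, although a natural process connects them. Training the readout is one step of a blocked Gibbs sampler for the NN posterior. If one goes on to retrain the other layers, *how many rounds does it take to turn random features into learned ones, and how does the network generalize along the way?*

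In this work, we answer both questions. We show that sweeping back and forth through the layers closes exactly on one scalar per hidden layer. From this reduction we derive a sequence of learning curves that begins at the RF curve and ends at the NN curve, and we determine the mixing time of the full set of weights. All results are proved without replicas, with the proofs given in the appendices.

## II. Problem setting

### A. Regression models and parameter priors

As in [1], the predictor is $x\mapsto w^\top x/\sqrt d$, where

$$
w=\frac{\sigma}{\sqrt N}\,U_1\cdots U_\ell\, v,\qquad N=n_1\cdots n_\ell .
$$

Here $U_l\in\mathbb R^{n_{l-1}\times n_l}$ with $n_0=d$, and the readout $v\in\mathbb R^{n_\ell}$ is also written $U_{\ell+1}$. Under the prior, all weights are independent standard Gaussians.

### B. Data model and the Bayes posterior

The data are $X\in\mathbb R^{p\times d}$ and $y\in\mathbb R^p$. The likelihood is proportional to $\exp(-\frac\beta2\|Xw/\sqrt d-y\|^2)$, and we take $\beta\to\infty$. We write $\mathsf P$ for the resulting NN posterior.

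Unless stated otherwise, we assume that $X$ has rank $p<d$, that $y\ne0$, and that every $n_l>p$. We define

$$
\nu_l=n_l-p,\qquad \mu_l=\frac p{\nu_l},\qquad m=\sum_{l=1}^\ell\mu_l,
$$

$$
Q=y^\top(XX^\top)^{-1}y,\qquad \hat\sigma^2=\frac{\sigma^2p}{dQ},\qquad s=\hat\sigma^2\prod_{l=1}^\ell\Big(1-\frac p{n_l}\Big).
$$

Let $\zeta$ be the unique positive solution of

$$
\zeta=s\prod_{l=1}^\ell\Big(1+\frac{\mu_l}{\zeta}\Big).\tag{1}
$$

For learning curves we use the data model of [1]. The entries of $X$ and $\xi$ are independent standard Gaussians, and $y=Xw_*/\sqrt d+\eta\xi$ with $\|w_*\|^2=d$. We let $d\to\infty$ at fixed depth, with $p/d\to\alpha\in(0,1)$ and $n_l/d\to\gamma_l>\alpha$. In this limit,

$$
\mu_l\to\frac{\alpha}{\gamma_l-\alpha},\qquad \hat\sigma^2\to\tilde\sigma^2=\frac{(1-\alpha)\sigma^2}{1-\alpha+\eta^2}.
$$

The generalization error is $\epsilon=\lim\mathbb E\|w-w_*\|^2/d$. In our notation, the learning curves of [1] are

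$$
\epsilon_{\rm RF}=\epsilon_b+(1-\alpha+\eta^2)(s+m),\qquad \epsilon_{\rm NN}=\epsilon_b+(1-\alpha+\eta^2)\,\zeta,\tag{2}
$$

where $\epsilon_b=1-\alpha+\alpha\eta^2/(1-\alpha)$.

### C. Retraining one layer at a time

To *retrain* layer $l$ is to redraw $U_l$ from its Gaussian prior conditioned on interpolating the data, with all other layers held fixed. An *up pass* retrains layers $1,\dots,\ell$ in that order. A *down pass* retrains layers $\ell+1,\dots,1$ in that order. A *sweep* is an up pass followed by a down pass.

The state at time $0$ is obtained by drawing the hidden weights from the prior and making one down pass. The first step of this pass produces the RF model, and we will see that the remaining steps do not change the law of the predictor. The state at time $t$ is reached after $t$ further sweeps.

We write $w(t)$ for its predictor and $\epsilon_t$ for its error. For fixed data, $\Delta(t)$ denotes the total variation distance between the joint law of all its weights and $\mathsf P$.

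## III. Exact dynamics at finite size

Set $b_0=dNQ/\sigma^2$, and define the rescaled squared norms

$$
Z_l=\frac{p\,\nu_1\cdots\nu_{l-1}}{b_0}\,\|U_{l+1}\cdots U_{\ell+1}\|^2,\qquad l=1,\dots,\ell .
$$

Let $R_l(t)$ and $R_l'(t)$ be independent variables with law $\chi^2_{\nu_l}/\nu_l$, except that $R_l'(0)$ has law $\chi^2_{\nu_l+1}/\nu_l$.

**Theorem 1.** *The vector $Z(t)$ is a Markov chain, given in law by*

$$
\begin{aligned}
H_l(t)&=\frac{\mu_l}{Z_l(t-1)}+R_l'(t)\,H_{l-1}(t),& H_0(t)&=1,\\
Z_l(t)&=\frac{\mu_l}{H_l(t)}+R_l(t)\,Z_{l+1}(t),& Z_{\ell+1}(t)&=s,
\end{aligned}\tag{3}
$$

*with the convention $1/Z_l(-1)=0$. Moreover:*

*(a) Let $\Pi_0$ project onto $\ker X$, and let $g$ be a standard Gaussian vector independent of $Z(t)$. Then*

$$
w(t)\overset{\rm law}{=}\sqrt d\,X^+y+\sqrt{dQZ_1(t)/p}\;\Pi_0g,\tag{4}
$$

*and $w(0)$ has exactly the law of the RF predictor.*

*(b) $\Delta(t)$ equals the total variation distance between the law of $Z(t)$ and the law of $Z$ under $\mathsf P$. It tends to zero as $t\to\infty$.*

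*(c) Suppose instead that some $n_l\le p$, and let $k$ be the first such layer. Starting from any interpolating weights, the vector $U_{k+1}\cdots U_{\ell+1}$ almost surely never changes. The sampler is then not ergodic.*

The proof is in Appendix A. For one hidden layer, (3) says that $a=\|v\|^2$ evolves as

$$
a(t)=\chi^2_{\nu_1}+\cfrac{b_0}{\chi^2_{\nu_1}+\cfrac{b_0}{a(t-1)}},
$$

with independent chi-squared variables. The infinite continued fraction has a generalized inverse Gaussian law [10], whose mean is the ratio of Bessel functions in Appendix D of [1]. The RF model is its first truncation, with one extra degree of freedom in the denominator.

## IV. Learning curves for the retrained network

### A. Learning curve and Sinkhorn scaling

Replacing every multiplier in (3) by one gives

$$
h_l(t)=1+\sum_{j\le l}\frac{\mu_j}{z_j(t-1)},\qquad z_l(t)=s+\sum_{k\ge l}\frac{\mu_k}{h_k(t)},\qquad h_l(0)=1.\tag{5}
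$$

**Theorem 2.** *In the proportional limit, for every $t\geq0$,*

$$
\epsilon_t=\epsilon_b+(1-\alpha+\eta^2)\,z_1(t).\tag{6}
$$

*At every depth, $\epsilon_{\rm RF}=\epsilon_0>\epsilon_1>\epsilon_2>\cdots$, and $\epsilon_t\to\epsilon_{\rm NN}$.*

This is proved in Appendices B and C. To interpret (5), put $r_i=\mu_i/z_i$ and $c_j=\mu_j/h_j$, and add the fixed boundary values $r_0=1$ and $c_{\ell+1}=s$. Consider the triangular matrix with entries $r_ic_j\mathbf 1\{i\le j\}$. An up pass rescales each column $j\le\ell$ to have sum $\mu_j$, and a down pass rescales each row $i\ge1$ to have sum $\mu_i$.

This is Sinkhorn's algorithm [11], with one unconstrained row and one unconstrained column. Its prescribed marginals $\alpha/(\gamma_l-\alpha)$ are the double-descent poles of the RF curve.

### B. Double-descent behavior

Every sweep helps, but no fixed number of sweeps removes these poles.

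**Theorem 3.** *For every architecture and every $t\ge0$,*

$$
z_1(t)\ge s+\frac m{t+1}.\tag{7}
$$

*The factor $t+1$ is sharp. If $\gamma_k\downarrow\alpha$ with all other parameters and $t$ fixed, then*

$$
\epsilon_t=\frac{1-\alpha+\eta^2}{t+1}\,\frac{\alpha}{\gamma_k-\alpha}+O(1).
$$

By contrast, $\zeta$ always lies between $1$ and $\tilde\sigma^2$, so $\epsilon_{\rm NN}$ stays bounded. The limits $t\to\infty$ and $\gamma_k\downarrow\alpha$ therefore do not commute.

### C. Large-width behavior

Far from the threshold, a few sweeps go a long way.

**Theorem 4.** *For fixed $t$, as all $\gamma_l\to\infty$,*

$$
\frac{\epsilon_t-\epsilon_{\rm NN}}{1-\alpha+\eta^2}=\frac{1+O(m)}{\tilde\sigma^{4t+2}}\sum_{l_1\ge l_2\le l_3\ge\cdots\ge l_{2t+2}}\ \prod_{i=1}^{2t+2}\frac{\alpha}{\gamma_{l_i}},\tag{8}
$$

*where the sum runs over alternating sequences in $\{1,\dots,\ell\}$.*

For $t=0$ and equal widths there are $\ell(\ell+1)/2$ sequences, and (8) is the second-order gap found in [1]. The first-order agreement of RF and NN models is thus the first case of a general rule: after $t$ sweeps, the learning curve agrees with the NN curve through order $\gamma^{-(2t+1)}$, and no further. Theorems 3 and 4 are proved in Appendix B.

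## V. Time to reach the posterior

### A. Cutoff

We return to arbitrary fixed data. With $x_{\ell+1}=0$, define

$$
\tau=\max_{x\in\mathbb R^\ell\setminus\{0\}}\frac{\sum_{l=1}^\ell(\mu_l/\zeta)\,x_l^2}{x_1^2+\sum_{l=1}^\ell(1+\zeta/\mu_l)(x_l-x_{l+1})^2},\qquad\rho=\frac{\tau}{1+\tau}.\tag{9}
$$

**Theorem 5.** *For every $K\ge1$ there is a constant $C$, depending only on $K$, with the following property. For any dataset with $p\ge2$, any depth, and any widths such that $m,s\in[1/K,K]$,*

$$
1-\frac{C}{p\rho^{2t}}\;\le\;\Delta(t)\;\le\;C\Big(\sqrt p\,\rho^t+\frac{\log p}{\sqrt p}\Big)\qquad\text{for all }t\ge0.\tag{10}
$$

*Consequently, for fixed $\delta\in(0,1)$ and $p\to\infty$, the first time at which $\Delta(t)\le\delta$ is*

$$
t_{\rm mix}=\frac{\log p}{2\log(1+1/\tau)}+O_{K,\delta}(1).\tag{11}
$$

The distance to the posterior thus falls from nearly one to nearly zero within a bounded number of sweeps. The theorem covers the proportional limit of [1]. Because $C$ does not depend on depth, it also covers the regime of [3], in which the depth diverges with $\ell p/n$ of order one. The proof is in Appendix D.

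### B. Effect of width and depth

When $\tau$ is large, the coefficient of $\log p$ in (11) is approximately $\tau/2$.

**Theorem 6.** *Let $\mu_{\max}=p/(\min_ln_l-p)$. Then*

$$
\frac{\mu_{\max}^2}{\zeta(\zeta+2\mu_{\max})}\le\tau\le\frac{\ell m}{\zeta}.\tag{12}
$$

*For equal widths $n_l=n$, put $\mu=p/(n-p)$ and $\theta=\zeta/(\zeta+\mu)$. Let $\phi$ be the root in $(0,\pi/(\ell+1))$ of $\sin((\ell+1)\phi)=\theta\sin(\ell\phi)$. Then*

$$
\tau=\frac{(1-\theta)^2}{4\theta\sin^2(\phi/2)}.\tag{13}
$$

Appendix E proves this theorem and the limits below.

*Narrow layers.* At fixed depth, (12) shows that $\tau$ is of order $1/(\gamma_{\min}-\alpha)$ as $\gamma_{\min}\downarrow\alpha$. The sampler slows down critically exactly where the RF error diverges, and by Theorem 1(c) it is not ergodic on the other side.

*Deep networks.* For equal widths and fixed $\alpha,\gamma,\tilde\sigma$,

$$
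\tau\sim\frac{\ell^2\alpha^2}{\pi^2\gamma(\gamma-\alpha)}\qquad(\ell\to\infty).\tag{14}
$$

This holds even when $\tilde\sigma=1$, where the NN learning curve does not depend on architecture at all.

*Joint limit.* Suppose that $\ell\to\infty$ and $\ell p/n\to\lambda\in(0,\infty)$, with $\hat\sigma$ fixed. Then (1) becomes $\zeta=\hat\sigma^2e^{\lambda/\zeta-\lambda}$, and

$$
\tau\to\Big(\frac{\lambda}{\zeta\psi}\Big)^2,\qquad\text{where }\psi\cot\psi=-\frac\lambda\zeta,\quad\psi\in(\pi/2,\pi).\tag{15}
$$

## VI. Discussion and conclusions

### A. Summary of results

- Layerwise retraining reduces exactly to a Markov chain on $\ell$ scalars, and the reduction preserves total variation distance to the posterior.
- The RF and NN learning curves are the first iterate and the fixed point of one Sinkhorn iteration, along which the error decreases strictly.
- Each sweep gains two orders in inverse width, while the double-descent peak decays only as $1/(t+1)$.
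- The weights mix with a cutoff. The relaxation time $\tau$ is quadratic in depth and diverges at the RF interpolation threshold.

### B. Prior work

The two endpoints (2) are due to [1], and the equal-width NN equation was obtained earlier by Li and Sompolinsky [2]. Exact finite-size NN posteriors appear in Hanin and Zlokapa [3] and Bassetti *et al.* [4]. Deep RF models are treated further in [5,6].

On the dynamical side, Piccioli, Troiani, and Zdeborová [7] designed a Gibbs sampler for networks with noisy activations and studied its thermalization numerically. Tiwary, Jhajharia, and Banerjee [8] prove functional inequalities for wide nonlinear networks. Their deep result is a local inequality at fixed depth, whose curvature loss is small when the width is polynomially larger than the sample size. Gradient descent in deep linear networks at proportional sizes is analyzed in [9]. We know of no earlier sharp mixing time, or exact finite-time learning curve, for a sampler of a deep network posterior with width proportional to sample size.

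Several ingredients have precedents. The continued fraction for $\ell=1$ is that of Letac and Seshadri [10]. Linearization gives the convergence rate of Sinkhorn's algorithm [12] and of Gibbs samplers for nearly Gaussian targets [13]. Passing to a statistic that preserves total variation is the de-initialization idea of Roberts and Rosenthal [14]. Cutoff for weakly perturbed contractions was established for diffusions by Barrera and Jara [15].

### C. Outlook

The exact reduction relies on linearity, zero temperature, and the back-and-forth order of updates. Our lower bounds concern this algorithm and do not imply that the posterior is hard to sample by other means.

Theorem 5 also requires bounded $m$, so the divergences in (12) and (14) describe the coefficient of $\log p$ after taking $p\to\infty$. The recursion (3) remains exact when $n_l-p$ is bounded or when $\ell p/n$ diverges, but we have not determined its mixing time there.

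## Appendix A: Derivation of the exact dynamics

Define

$$
A_0=\frac{\sigma X}{\sqrt{dN}},\qquad A_l=A_{l-1}U_l,\qquad f_{\ell+1}=1,\qquad f_{l-1}=U_lf_l .
$$

Then $w=\sigma f_0/\sqrt N$, and interpolation means $A_lf_l=y$ for one, and hence every, $l$. Put

$$
a_l=\|f_l\|^2,\qquad b_l=y^\top(A_lA_l^\top)^{-1}y=\|A_l^+y\|^2 .
$$

Let $\Pi_l$ project onto $\ker A_l$, and let $\Gamma_l=I-f_lf_l^\top/a_l$.

### 1. A single update

Under the prior, $U_lf_l\sim\mathcal N(0,a_lI)$ is independent of $U_l\Gamma_l$, and only the former is constrained. If $A_{l-1}$ has rank $p$, retraining layer $l$ therefore sets

$$
f_{l-1}=A_{l-1}^+y+\sqrt{a_l}\,\Pi_{l-1}g,\qquad U_l=\frac{f_{l-1}f_l^\top}{a_l}+G\,\Gamma_l,\tag{A1}
$$

with fresh standard Gaussian $g$ and $G$. For $l\ge2$, it follows that

$$
a_{l-1}=b_{l-1}+a_l\,\chi^2_{\nu_{l-1}}.\tag{A2}
$$

For $l\le\ell$, the updated feature matrix is $A_l=yf_l^\top/a_l+A_{l-1}G\Gamma_l$. Hence $A_lA_l^\top=yy^\top/a_l+S$, where $S$ is Wishart with $n_l-1\ge p$ degrees of freedom and scale $A_{l-1}A_{l-1}^\top$. In particular, $A_l$ has rank $p$ almost surely.

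If $S$ is a $p\times p$ Wishart matrix with $k\ge p$ degrees of freedom and scale $\Sigma$, then $y^\top\Sigma^{-1}y/y^\top S^{-1}y\sim\chi^2_{k-p+1}$ [16, Theorem 3.2.12]. Combining this with the Sherman–Morrison formula gives

$$
\frac1{b_l}=\frac1{a_l}+\frac{\chi^2_{\nu_l}}{b_{l-1}}.\tag{A3}
$$

For weights drawn from the prior, the same theorem gives $1/b_l=\chi^2_{\nu_l+1}/b_{l-1}$. Each of these chi-squared variables is independent of the past.

### 2. Invariance of the posterior

Normalize the finite-$\beta$ likelihood as a density in $y$, and integrate over $U_l$ first. The other layers receive the weight $\mathcal N(y;0,a_lA_{l-1}A_{l-1}^\top+\beta^{-1}I)$. The Gaussian conditional law of $U_l$ converges to (A1) as $\beta\to\infty$.

The weight is bounded by $(2\pi a_l)^{-p/2}\det(A_{l-1}A_{l-1}^\top)^{-1/2}$. Under the prior, this bound is a constant times a product of independent factors $(\chi^2_{n_j})^{-p/2}$ and $(\chi^2_k)^{-1/2}$, where $n_j>p$ and $k\ge2$. It is therefore integrable.

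By dominated convergence, the posterior has a weak limit $\mathsf P$, under which the conditional law of $U_l$ is (A1). Since $l$ was arbitrary, every update preserves $\mathsf P$.

### 3. The recursion and the predictor

When an up pass reaches layer $l$, the vector $f_l$ is still the one left by the previous down pass, while $A_{l-1}$ is new. When a down pass reaches layer $l$, the matrix $A_{l-1}$ is still the one left by the up pass, while $f_l$ is new.

The up pass therefore runs (A3) in increasing order of $l$, and the down pass runs (A2) in decreasing order. Substituting

$$
Z_l=\frac{p\,a_l\,\nu_1\cdots\nu_{l-1}}{b_0},\qquad H_l=\frac{b_0}{b_l\,\nu_1\cdots\nu_l}
$$

gives (3). The last update of the down pass gives (4).

To identify $w(0)$, generate the prior weights successively as $U_l=(I-\Pi_{l-1})G_l+\Pi_{l-1}G_l'$, with independent standard Gaussian matrices $G_l$ and $G_l'$. The matrices $A_l$ depend only on the unprimed variables. After training the readout alone,

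$$
f_{l-1}=A_{l-1}^+y+\Pi_{l-1}G_l'f_l .
$$

The matrix $G_l'$ is independent of the unprimed variables and of $f_l,\dots,f_\ell$. Thus $G_l'f_l/\sqrt{a_l}$ is a fresh standard Gaussian vector, and $(f_\ell,\dots,f_0)$ has the same law as after a full down pass. This proves (a).

### 4. Total variation

After a down pass, (A1) specifies the conditional law of all weights given $(f_1,\dots,f_\ell)$, regardless of the earlier state. The same conditional law holds under $\mathsf P$, because $\mathsf P$ is invariant.

The prior, the posterior, and the updates are all invariant under independent orthogonal changes of basis in the hidden layers. Hence, under both laws, the directions of $f_1,\dots,f_\ell$ are independent and uniform given their norms. The two laws thus have the same conditional distribution given $Z$, which proves the equality in (b).

Given $Z(t-1)$, the vector $H(t)$ has positive density on $\{H_l>\mu_l/Z_l(t-1)\ \text{for all } l\}$. Given $H(t)$, the vector $Z(t)$ has positive density on $\{Z_l>\mu_l/H_l(t)\ \text{for all } l\}$. The chain therefore has an everywhere positive transition density. Such a chain, if it has an invariant probability measure, converges to it in total variation from every starting point [17]. This completes (b).

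### 5. Narrow layers

In the setting of (c), the up pass leaves $A_{k-1}$ with rank $p$. In an orthonormal basis beginning with $f_k/\sqrt{a_k}$, the updated $A_k$ consists of the column $y/\sqrt{a_k}$ and $n_k-1\le p-1$ independent nondegenerate Gaussian columns. It is almost surely injective.

Updates of later layers preserve both $A_k$ and the constraint $A_kf_k=y$, so they preserve $f_k$. Updates of layers $1,\dots,k$ do not affect $f_k$. This proves (c). ∎

## Appendix B: Analysis of the Sinkhorn iteration

### 1. Convergence

Let $\operatorname{dist}(x,x')=\max_l|\log(x_l/x_l')|$ and $\kappa=m/(s+m)$. The iterates satisfy

$$
s\le z_l\le s+m,\qquad 1\le h_l\le1+m/s .
$$

In logarithmic coordinates, the Jacobian of $z\mapsto h$ has absolute row sums $1-1/h_l<1$. That of $h\mapsto z$ has absolute row sums $1-s/z_l\le\kappa$. A sweep is therefore a $\kappa$-contraction for $\operatorname{dist}$ on $(0,\infty)^\ell$, and it has a unique fixed point $(z^*,h^*)$.

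The sweep map is strictly increasing in each coordinate, and $z(1)<z(0)$ coordinatewise. Hence $z(t)$ decreases strictly to $z^*$.

At the fixed point,

$$
z_l^*h_l^*=\mu_l+z_{l+1}^*h_l^*=\mu_l+z_l^*h_{l-1}^* .
$$

Thus $z_l^*h_{l-1}^*$ does not depend on $l$, and it equals $z_1^*$. It follows that

$$
\frac{z^*_{l+1}}{z^*_l}=\frac{h^*_{l-1}}{h^*_l}=\theta_l:=\frac{z_1^*}{z_1^*+\mu_l},\qquad\frac{\mu_l}{z_l^*h_l^*}=1-\theta_l.\tag{B1}
$$

Multiplying over $l$ shows that $z_1^*$ solves (1), so $z_1^*=\zeta$. Also $z_1(0)=s+m$.

Finally, (1) can be written as $\zeta=\hat\sigma^2\prod_l[1+(p/n_l)(1/\zeta-1)]$. If $\zeta>1$ this gives $\zeta<\hat\sigma^2$, and if $\zeta<1$ it gives $\zeta>\hat\sigma^2$. So $\zeta$ lies between $1$ and $\hat\sigma^2$.

### 2. Proof of Theorem 3

By monotonicity, replacing $s$ by $0$ in (5) can only increase each $h_l(t)$. It therefore suffices to set $s=0$ and prove that $V_t:=\sum_j\mu_j/h_j(t)\ge m/(t+1)$.

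We claim that $u_j(t)=h_j(t+1)/h_j(t)$ is at least one and nondecreasing in $j$. This is clear for $t=0$. Suppose it holds at time $t$.

The ratio $q_i=z_i(t)/z_i(t+1)$ is the average of $(u_j(t))_{j\ge i}$ with weights $\mu_j/h_j(t+1)$. It is therefore at least one and nondecreasing in $i$. In turn, $u_j(t+1)$ is the average of $(1,q_1,\dots,q_j)$ with weights $(1,\mu_1/z_1(t),\dots,\mu_j/z_j(t))$. This proves the claim by induction.

Exchanging the order of summation gives

$$
\sum_j\mu_ju_j(t)=\sum_j\frac{\mu_j}{h_j(t)}\Big(1+\sum_{i\le j}\frac{\mu_i}{z_i(t)}\Big)=V_t+m .
$$

Since $1/h_j(t+1)$ decreases in $j$, Chebyshev's sum inequality yields

$$
V_t=\sum_j\mu_j\frac{u_j(t)}{h_j(t+1)}\le\frac{(V_t+m)V_{t+1}}{m}.
$$

Thus $1/V_{t+1}\le1/V_t+1/m$. As $V_0=m$, this proves (7).

For sharpness, restore $s$ and let $\mu_k\to\infty$ with the other parameters fixed. We have

$$
z_1(t)\le O(1)+\frac{\mu_k}{h_k(t)},\qquad h_k(t)\ge1+\frac{\mu_k}{z_1(t-1)} .
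$$

Starting from $z_1(0)=\mu_k+O(1)$, induction gives $z_1(t)\le\mu_k/(t+1)+O(1)$. ∎

### 3. Proof of Theorem 4

Let $d_l(t)=1/z_l^*-1/z_l(t)$, so that $d_l(-1)=1/z_l^*$. Subtracting the fixed point equations from (5) gives the exact identity

$$
d_i(t)=\sum_{k\ge i}\sum_{j\le k}\frac{\mu_k\,\mu_j}{z_i(t)\,z_i^*\,h_k(t)\,h_k^*}\;d_j(t-1).\tag{B2}
$$

At large width, every $z$ is $\tilde\sigma^2(1+O(m))$, every $h$ is $1+O(m)$, and $\mu_l=(\alpha/\gamma_l)(1+O(m))$. All terms in (B2) are positive. Iterating it $t+1$ times and using $z_1(t)-\zeta=z_1(t)\,\zeta\, d_1(t)$ gives (8). ∎

## Appendix C: Fluctuations and the dataset average

Assume $m,s\in[1/K,K]$. Here and in Appendix D, positive constants $c$ and $C$ depend only on $K$. Note that $c\le\kappa\le1-c$, and that $z(t)$ and $h(t)$ lie within distance $C\kappa^t$ of the fixed point.

### 1. Concentration, uniformly in time and depth

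Define

$$
B_t=\max_{i\le k}\big|\log\big(R_i(t)\cdots R_k(t)\big)\big|+\max_{i\le k}\big|\log\big(R'_i(t)\cdots R'_k(t)\big)\big| .
$$

The logarithm of each multiplier has mean and variance $O(1/\nu_l)$, and $\sum_l1/\nu_l=m/p$. Doob's maximal inequality therefore gives $\|B_t\|_{L^2}\le C/\sqrt p$.

Unrolling (3) gives

$$
\begin{aligned}
H_k(t)&=R_1'\cdots R_k'+\sum_{j\le k}\frac{\mu_j\,R'_{j+1}\cdots R'_k}{Z_j(t-1)},\\
Z_i(t)&=s\,R_i\cdots R_\ell+\sum_{k\ge i}\frac{\mu_k\,R_i\cdots R_{k-1}}{H_k(t)} .
\end{aligned}\tag{C1}
$$

A random sweep thus lands within distance $B_t$ of the deterministic sweep applied to the same input. By contraction,

$$
\begin{aligned}
\operatorname{dist}(Z(t),z(t))&\le\kappa\operatorname{dist}(Z(t-1),z(t-1))+B_t,\\
\operatorname{dist}(H(t),h(t))&\le\operatorname{dist}(Z(t-1),z(t-1))+B_t,
\end{aligned}
$$

with the first terms on the right absent at $t=0$. Let $e_t$ be the larger of the two left sides.

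Let $(\tilde Z,\tilde H)$ be a stationary copy of the chain, and let $\tilde e_t$ be its distance from $(z^*,h^*)$, defined in the same way. The same inequalities hold for this copy. Moreover, $\operatorname{dist}(\tilde Z(t),z^*)\le\log(1+m/s)+B_t$ is square integrable. Summing a geometric series for the first chain, and using stationarity for the second, gives

$$
\sup_t\big(\|e_t\|_{L^2}+\|\tilde e_t\|_{L^2}\big)\le C/\sqrt p.\tag{C2}
$$

### 2. Proof of Theorem 2

In the Gaussian data model,

$$
Q=\frac{\|X^+Xw_*\|^2}{d}+\frac{2\eta}{\sqrt d}\,\xi^\top(XX^\top)^{-1}Xw_*+\eta^2\,\xi^\top(XX^\top)^{-1}\xi .
$$

The first term has law $\mathrm{Beta}(\frac p2,\frac{d-p}2)$, and the third has law $\eta^2\chi^2_p/\chi^2_{d-p+1}$. The second is centered given $X$, with conditional variance at most $4\eta^2\|(XX^\top)^{-1}\|\to0$.

Hence $Q\to\alpha(1-\alpha+\eta^2)/(1-\alpha)$ in probability, and $\hat\sigma\to\tilde\sigma$. Also, $Q$ is at most twice the sum of its first and third terms, so it is bounded in $L^2$ for large $d$.

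By (4) and the formula for the mean of an inverse Wishart matrix,

$$
\frac1d\,\mathbb E\|w(t)-w_*\|^2=1-\frac pd+\frac{\eta^2p}{d-p-1}+\frac{d-p}{p}\,\mathbb E[QZ_1(t)].
$$

By (C2), $Z_1(t)$ converges in probability to $z_1(t)$ evaluated at the limiting parameters. To pass to the limit in expectation, note that $Qs\le\sigma^2$ and $H_k\ge R_1'\cdots R_k'$. Equation (C1) then gives

$$
QZ_1(t)\le\sigma^2R_1\cdots R_\ell+Q\sum_k\mu_k\frac{R_1\cdots R_{k-1}}{R'_1\cdots R'_k}.
$$

The multipliers are independent of $Q$, so the right side is bounded in $L^2$ for large $d$. This proves (6). The remaining assertions follow from Appendix B.1. ∎

## Appendix D: Proof of the cutoff

By enlarging $C$, we may assume $p\ge8K$, so that every $\nu_l\ge8$.

### 1. The linearized sweep

Define

$$
T_{ij}=\frac{\mu_j}{(z_i^*)^2}\sum_{k\ge\max(i,j)}\frac{\mu_k}{(h_k^*)^2},\qquad\langle x,x'\rangle=\sum_i\mu_i(z_i^*)^2x_ix_i' .
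$$

The matrix $T$ has positive entries and is self-adjoint for this inner product, whose norm we denote by $\|\cdot\|_*$. Its quadratic form is

$$
\langle x,Tx\rangle=\sum_k\frac{\mu_k}{(h_k^*)^2}\Big(\sum_{j\le k}\mu_jx_j\Big)^2.\tag{D1}
$$

Appendix E shows that its largest eigenvalue is the number $\rho$ in (9).

The similar matrix $J_{ij}=z_i^*T_{ij}/z_j^*$ is the Jacobian of a sweep in logarithmic coordinates, so $\rho\le\kappa$. Taking $x=(1,\dots,1)$ in (D1), and using $\sum_k\mu_k(\mu_1+\dots+\mu_k)^2\ge m^3/3$, gives $\rho\ge c$.

Let $\varphi$ be the positive eigenvector with $\|\varphi\|_*=1$. Then (D1) gives $\rho\le m(\sum_j\mu_j\varphi_j)^2$, so $\sum_j\mu_j\varphi_j\ge c$.

### 2. Lower bound

Equation (B2) implies that $d(t)\ge e^{-C\kappa^t}\,T\,d(t-1)$ coordinatewise. Since $\sum_t\kappa^t\le C$,

$$
\|d(t)\|_*\ge\langle\varphi,d(t)\rangle\ge c\rho^{t+1}\langle\varphi,d(-1)\rangle\ge c\rho^t .
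$$

For some $l$ we therefore have $\log(z_l(t)/z_l^*)\ge z_l^*d_l(t)\ge c\rho^t$.

Consider the event that $\log Z_l$ exceeds the midpoint of $\log z_l(t)$ and $\log z_l^*$. By (C2) and Chebyshev's inequality, it has probability at least $1-C/(p\rho^{2t})$ at time $t$. Under $\mathsf P$ it has probability at most $C/(p\rho^{2t})$. This proves the lower bound in (10).

### 3. Smoothing by a down pass

Let $\mathsf D_H$ be the law of $Z$ produced by a down pass from a fixed positive vector $H$. We claim that

$$
\|\mathsf D_H-\mathsf D_{\tilde H}\|_{\rm TV}\le C\sqrt p\,\max_l\big|1/H_l-1/\tilde H_l\big|.\tag{D2}
$$

Let $g_l$ be the density of $R_l$. Extended by zero, it is continuously differentiable because $\nu_l\ge8$. The density of $\mathsf D_H$ is

$$
\prod_l\frac1{Z_{l+1}}\,g_l\Big(\frac{Z_l-\mu_l/H_l}{Z_{l+1}}\Big).
$$

Interpolate linearly from $1/\tilde H$ to $1/H$, and write $\delta_l=1/H_l-1/\tilde H_l$. The derivative of the log density along this path is

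$$
-\sum_l\frac{\mu_l\delta_l}{Z_{l+1}}\,\frac{g_l'}{g_l}(R_l).
$$

These terms are orthogonal. Indeed, $(g_l'/g_l)(R_l)$ is centered and independent of $R_{l+1},\dots,R_\ell$, which determine $Z_{l+1}$. Furthermore,

$$
\mathbb E\Big[\frac{g_l'}{g_l}(R_l)\Big]^2=\frac{\nu_l^2}{2(\nu_l-4)}\le\nu_l,\qquad
\mathbb EZ_{l+1}^{-2}\le\frac1{s^2}\prod_{j>l}\frac{\nu_j^2}{(\nu_j-2)(\nu_j-4)}\le C .
$$

The second moment of the derivative is thus at most $C\sum_l\mu_l^2\nu_l\delta_l^2\le Cp\max_l\delta_l^2$. Applying Cauchy–Schwarz and integrating along the path proves (D2).

### 4. Upper bound

Drive our chain and the stationary copy with the same multipliers at all times $r\ge1$. Put $D_l(r)=1/\tilde Z_l(r)-1/Z_l(r)$. Subtracting the two versions of (C1) gives

$$
\tilde H_k(r)-H_k(r)=\sum_{j\le k}\mu_j\,R'_{j+1}\cdots R'_k\,D_j(r-1),\tag{D3}
$$

$$
D_i(r)=\sum_{k\ge i}\frac{\mu_k\,R_i\cdots R_{k-1}\,\big[\tilde H_k(r)-H_k(r)\big]}{Z_i(r)\,\tilde Z_i(r)\,H_k(r)\,\tilde H_k(r)}.
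$$

Comparing each coefficient with the corresponding term of $T$ yields

$$
\|D(r)\|_*\le\rho\,e^{C(\kappa^r+e_r+\tilde e_r+B_r)}\,\|D(r-1)\|_* .
$$

Let $\mathcal E$ be the event that $\sum_{r=0}^{t+1}(e_r+\tilde e_r+B_r)\le1$. By (C2) and Markov's inequality, $\Pr(\mathcal E^c)\le C(t+2)/\sqrt p$.

On $\mathcal E$ we have $\|D(0)\|_*\le C$, and hence $\|D(t)\|_*\le C\rho^t$. Equation (D3) and Cauchy–Schwarz then give

$$
\max_l\big|1/H_l(t+1)-1/\tilde H_l(t+1)\big|\le C\rho^t .
$$

By Theorem 1(b), convexity of total variation, and (D2),

$$
\Delta(t+1)\le\mathbb E\,\big\|\mathsf D_{H(t+1)}-\mathsf D_{\tilde H(t+1)}\big\|_{\rm TV}\le C\sqrt p\,\rho^t+\frac{C(t+2)}{\sqrt p}.
$$

Since $c\le\rho\le1-c$, this proves the upper bound in (10) for $t\le\lceil\log p/\log(1/\rho)\rceil$. For later times it follows because $\Delta(t)$ is nonincreasing. Equation (11) follows from (10). ∎

## Appendix E: Detailed analysis of the relaxation time

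### 1. The variational formula

Let $x>0$ be the Perron eigenvector of $J$, and denote its eigenvalue by $\rho_J<1$. Put $y_l=(h_l^*)^{-1}\sum_{j\le l}\mu_jx_j/z_j^*$. By (B1), the eigenvalue equation becomes

$$
y_l=\theta_ly_{l-1}+(1-\theta_l)x_l,\qquad\rho_Jx_l=\theta_l\rho_Jx_{l+1}+(1-\theta_l)y_l,
$$

with $y_0=x_{\ell+1}=0$.

Define $F_0=-x_1$ and $F_l=(x_l-x_{l+1})/(1-\theta_l)$. The second equation gives

$$
y_l=\rho_J(x_{l+1}+F_l)=\rho_J(x_l+\theta_lF_l),
$$

and the first of these expressions also holds for $l=0$. Substituting into the first equation gives

$$
\frac{\rho_J}{1-\rho_J}\,(F_l-F_{l-1})=\frac{\mu_l}{\zeta}\,x_l.\tag{E1}
$$

Since $1/(1-\theta_l)=1+\zeta/\mu_l$, this is the Euler–Lagrange equation of (9). The associated tridiagonal eigenproblem is irreducible with negative off-diagonal entries, so a positive solution is the maximizer. Hence $\rho_J/(1-\rho_J)=\tau$, and $\rho_J=\rho$.

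### 2. Proof of Theorem 6

For the lower bound in (12), insert $x_l=\mathbf 1\{l\le k\}$ into (9), where $k$ is the narrowest layer. For the upper bound, Cauchy–Schwarz shows that each $x_l^2$ is at most $\ell$ times the denominator of (9).

For equal widths, (E1) reads

$$
\tau(2x_l-x_{l-1}-x_{l+1})=\frac{(1-\theta)^2}{\theta}\,x_l,\qquad x_0=\theta x_1,\quad x_{\ell+1}=0 .
$$

The stated equation for $\phi$ has a root in $(0,\pi/(\ell+1))$ by the intermediate value theorem. Any such root gives the positive solution $x_l=\sin((\ell+1-l)\phi)$. The root is therefore unique, and (13) follows. ∎

### 3. Large depth

The equation for $\phi$ can be rewritten as

$$
2\cos\big((\ell+\tfrac12)\phi\big)\sin(\phi/2)=-(1-\theta)\sin(\ell\phi).\tag{E2}
$$

The right side is negative, so every limit point of $\ell\phi$ lies in $[\pi/2,\pi]$.

At fixed $\alpha/\gamma$, we have $(\zeta/\tilde\sigma^2)^{1/\ell}=1+(\alpha/\gamma)(1/\zeta-1)$, with $\zeta$ between $1$ and $\tilde\sigma^2$. Hence $\zeta\to1$ and $\theta\to1-\alpha/\gamma$. Equation (E2) then forces $\ell\phi\to\pi$, and (13) gives (14).

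In the joint limit, $m\to\lambda$ and $s\to\hat\sigma^2e^{-\lambda}$, so that $\ell(1-\theta)\to\lambda/\zeta$. Multiplying (E2) by $\ell$ shows that $\ell\phi\to\psi$, and (13) gives (15).
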